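# Competitive Adaptation of Join Trees for Multi-join Queries over Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**—A continuous join query is commonly evaluated by a join tree that stores its intermediate results. As arrival rates and data distributions drift, the system must decide, without knowing the future, when a better tree is worth building. We compare such decisions with the best offline sequence of join trees, charging for both tuple processing and the size of newly built nodes. For every join query on $n$ streams with windows of at most $W$ tuples, we give a randomized algorithm, *CodeJoin*, whose expected cost on every fixed input is $O(n\log(n\log W))$ times the optimum. A simpler algorithm has ratio $O(n^2)$ for all $W$. Both are told the current size of every intermediate result and the current processing cost of every tree. Their planning time, which is at least exponential in $n$, is not charged. When processing cost counts arrivals and inserted and deleted result tuples, we prove that every randomized algorithm holding one tree at a time has ratio $\Omega(n\log n)$, even for an equijoin on one attribute. The optimal ratio is therefore $\Theta(n\log n)$ for $2n^{14}\le W\le 2^{n^{O(1)}}$. On the same query, deterministic algorithms lose a factor $2^{\Omega(n\log n)}$ if windows may have size $2^{O(n\log n)}$.

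**Index Terms**—stream query, join tree, sliding windows, plan migration, adaptive optimization, competitive analysis

## I. INTRODUCTION

Monitoring applications run the same query for long periods over data whose properties keep changing. A multi-way join over sliding windows is a typical case. Its cost depends heavily on the join tree, and a tree that is good now may be very poor a minute later. Stream systems therefore re-optimize at run time. Changing the tree has a price, because every new join node must be filled with its current result before it can be used.

Gomes and Choi [15] studied both sides of this task. For stable statistics they gave an exact dynamic program, *OptDP*, and a greedy heuristic. For changing statistics they call the optimizer periodically and migrate when the estimated gain exceeds ten percent. The adaptive part is supported by experiments, and predicting when adaptation is needed is left as future work.

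In this paper we ask how well any adaptive rule can do. The benchmark knows the whole input in advance, changes its tree whenever it likes, and pays for its migrations. We make no assumption on arrival rates, value distributions or correlations. In the model of Section II, where current sizes and costs are known and planning time is free, we prove the following.

1. A randomized algorithm stays within a factor $O(n\log(n\log W))$ of the benchmark, for every query on $n$ streams with windows of size at most $W$ (Theorem 5.1).
2. Under the standard cost of Section II, every randomized algorithm loses a factor $\Omega(n\log n)$, already for a single-attribute equijoin with windows of size at most $2n^{14}$ (Theorem 3.2). The two bounds match for $2n^{14}\le W\le 2^{n^{O(1)}}$.
3. For the same query and cost, every deterministic algorithm loses a factor $2^{\Omega(n\log n)}$ on suitable windows of size $2^{O(n\log n)}$ (Theorem 3.1). This includes every deterministic threshold rule, however good its optimizer.

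### A. Background and Motivation

Two examples show the difficulties.

**Example 1** Join three streams on a common attribute, and suppose that each pairwise join holds about $M$ tuples. Traffic comes in bursts that alternate between $R_1$ and $R_3$. During a burst on $R_1$ it is best to store $R_2\bowtie R_3$, which the burst leaves unchanged. During a burst on $R_3$ it is best to store $R_1\bowtie R_2$. Suppose that a burst changes $b$ tuples of each pairwise join that it touches. Switching at every burst costs about $M$ per burst, and never switching costs about $b/2$. Either policy can be far worse than the other, and $b$ is not known in advance.

With $n$ streams there are $2^{\Theta(n\log n)}$ trees, and they share nodes. The nodes have very different sizes, and these sizes change with the data.

**Example 2** Suppose that one node of the tree is huge and all others are tiny. The huge node could be any of about $2^n$ sets of streams, so identifying it takes about $n$ bits. Now suppose that all nodes have the same size. Any non-root node is then determined, up to three choices, by the other nodes, which cost as much to replace as it does.

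An algorithm that treats every node as an $n$-bit choice has ratio $O(n^2)$, as we show in Section IV. A whole tree, however, carries only $O(n\log n)$ bits. In Section V we divide these bits among the nodes according to their sizes, and we show that the division is stable when the tree and the sizes change. This stability leads to the optimal ratio.

### B. Previous work

Eddies [1] and their extension with state movement [12] adapt join plans at run time, and Zhu et al. [24] give the migration procedure used in [15]. Babu et al. [2] prove approximation guarantees for ordering pipelined filters once statistics stabilize. SkinnerDB [23] bounds its regret against the best fixed join order on a stored database. We know of no earlier competitive guarantee against a changing sequence of join trees with migration costs. Competitive methods have been used for index tuning [21] and for data layout [20].

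If all intermediate sizes were frozen, our problem would be a metrical task system [6] on the $N=(2n-3)!!$ trees. The best general ratio for such systems is $O(\log^2N)$ [8], [10], and it cannot be improved for arbitrary metrics [7]. Here it would give $O(n^2\log^2n)$. Our bound is $O(\log N)$ when $W\le2^{n^{O(1)}}$, and it allows the metric to change with the data.

Multistage problems that charge for each newly acquired element were studied by Gupta et al. [16], whose online algorithm is for matroid bases. Buchbinder et al. [9] solve a broader class fractionally. Hwang [17] recently proved a tight $\Theta(k\log k)$ bound for generalized $k$-server on uniform metrics with unit weights. His lower bound hides a permutation among well-separated candidates, and it confines the algorithm by repeating requests, following [5]. Our randomized lower bound has the same outline. It uses a different candidate set and realizes the requests by window contents.

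Our upper bound borrows several ideas. Following a perturbed leader is due to Hannan and to Kalai and Vempala [19]. Minimizing the work function minus a random linear function underlies Sellke's functional Steiner point [22]. Giving each state many representations is the multi-embedding idea of Bartal and Mendel [3]. The shares of Section V-A form Fujishige's lexicographically optimal base [13], and their monotonicity and sensitivity are familiar from fair division [11], [18]. The collision count in Section V-B is the unique-neighbor argument of sparse recovery [4]. The new step is to combine these into an encoding of join trees by $O(n)$ short tokens that can follow any offline schedule at constant overhead.

## II. COST FUNCTION AND PROBLEM STATEMENT

We are given a join query on $n\ge2$ streams $R_1,\dots,R_n$. Each stream has a count-based window whose size is at most $W$, where $W\ge2$. Windows start empty. In *event* $t=1,\dots,L$ one tuple arrives at one stream, and the oldest tuple of that window expires if the window was full.

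A *node* is a set $S\subseteq\{1,\dots,n\}$ with $|S|\ge2$. Let $J_t(S)$ be the join of the windows in $S$ after event $t$. Tuples with equal values count as distinct. Put $w_t(S)=1+|J_t(S)|$.

A *join tree* is a rooted binary tree whose leaves are the streams. We identify it with the set of its $n-1$ internal nodes. There are $N=(2n-3)!!\le n^{n-1}$ join trees.

A *schedule* is a sequence $T_1,\dots,T_L$ of join trees, with $T_0=\emptyset$. Before event $t$ is processed, the schedule migrates to $T_t$. It keeps the results shared with $T_{t-1}$, builds the new ones, and discards the rest. Its cost is

$$\sum_{t=1}^{L}\Big(\sum_{S\in T_t\setminus T_{t-1}}w_{t-1}(S)\;+\;c_t(T_t)\Big),\tag{1}$$

where $c_t(T)$ is the cost of processing event $t$ with tree $T$. Our upper bounds allow any processing cost that pays for the growth of the stored results:

$$c_t(T)\ \ge\ \sum_{S\in T}\max\{0,\;w_t(S)-w_{t-1}(S)\}.\tag{2}$$

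Counting comparisons, as in [15], satisfies (2), since every new tuple is found by a comparison. Our lower bounds use the *standard cost*

$$c_t(T)=1+\sum_{S\in T}|J_t(S)\,\triangle\,J_{t-1}(S)|,$$

where $\triangle$ denotes symmetric difference. It also satisfies (2).

**Online Stream Join Tree (OnlineSJT) Problem:** At each event $t$ the algorithm is told the functions $w_{t-1}$ and $c_t$, and it must choose $T_t$ without knowing later events. Let $OPT$ be the least cost of any schedule. The algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot OPT+\beta$ on every input, where $\beta$ does not depend on the input. The input is fixed independently of the algorithm's random choices.

Our algorithms have $\beta=0$. Our lower bounds allow any $\beta$, and they allow the algorithm to inspect all events up to and including event $t$.

## III. LOWER BOUND RESULTS

Throughout this section the query is $R_1\bowtie_A\cdots\bowtie_AR_n$ for one attribute $A$, and the cost is the standard cost. We use the following observation.

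$(*)$ Let $s<t$ and $S\in T_t$. If $J_s(S)=\emptyset$ or $S\notin T_s$, then events $s+1,\dots,t$ cost at least $|J_t(S)|$.

Indeed, each tuple of $J_t(S)$ was paid for in this interval, either when $S$ was last built or when the tuple was inserted.

### A. Transformation from Matchings to OnlineSJT

Fix integers $K\ge n$ and $k\ge2$ with $2k+1\le n$. Call $R_n$ the *control stream* and the others *data streams*. The control window has size $n^2$. Each data window has size $K^2+(n-1)K$. Thus all window sizes are at most $2K^2$. A *filler* is a tuple whose value occurs nowhere else.

We use distinct values $v_*$, $v_x$ and $v_{xy}=v_{yx}$, where $x\ne y$ are data streams. For $1\le i,j\le k$, call the node $\{i,k+j\}$ the *edge* $(i,j)$. The edges contained in a join tree form a matching, which we call the matching of that tree.

The input is a sequence of *phases*, each with three parts.

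1. *Load.* Each data stream $x$ receives $K$ tuples with value $v_*$, $K$ tuples with value $v_{xy}$ for each other data stream $y$, and $K^2$ tuples with value $v_x$. These fill its window exactly.
2. *Probes.* A probe is specified by a set $P$ of edges. The control stream receives one tuple for every $v_x$, one for every $v_{xy}$ with $\{x,y\}\notin P$, and enough fillers to make $n^2$ tuples. We call this moment the *midpoint*. The control stream then receives $n^2$ fillers.
3. *Flush.* Each data stream receives a full window of fillers.

All joins are empty between phases. Outside probes, every node containing the control stream is empty. Between the load and the flush, the join of two data streams has $2K^2$ tuples, and the join of three or more has at least $K^3$.

*Lemma 3.1:* (i) Suppose that a phase has at most $K^2/n$ probes and that some perfect matching intersects all of them. Then the phase can be processed offline, from any initial tree, at cost at most $10nK^2$.

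(ii) Suppose that a schedule pays less than $K^3$ in a phase. If its matching at the start of a probe $P$ is disjoint from $P$, then it pays at least $K^2$ during that probe.

*Proof:* (i) Store the $k$ edges of the perfect matching. Join the control stream with these edges one after another, and then with the remaining streams. Before each probe $P$, reorder this path so that an edge $\{x,y\}\in P$ comes first. No value is then common to $x$, $y$ and the control stream, so every node on the path stays empty.

A probe costs at most $2n^2+n\le3n^2$, for a total of at most $3nK^2$. Arrivals during the load and the flush cost at most $4nK^2$. Insertions and deletions in the edges cost $4kK^2\le2nK^2$. The first migration costs at most $n$.

(ii) Let $S$ be the set of streams in the sibling of the control leaf at the midpoint. If $|S|\ge3$, then the phase costs at least $K^3$ by $(*)$, contrary to assumption. If $S\in P$, then $S$ was built during the probe, at cost more than $K^2$. Otherwise $S$ is a single stream or a pair outside $P$. In that case $S\cup\{n\}$ holds at least $K^2$ tuples. It was empty when the probe began, so $(*)$ applies. ■

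### B. Deterministic Algorithms

*Theorem 3.1:* Let $k=\lfloor(n-1)/2\rfloor$ and $n\le K<k!$. There are window sizes at most $2K^2$ for which every deterministic algorithm has ratio at least $K/(10n)$. In particular, the deterministic ratio is $2^{\Omega(n\log n)}$ for windows of size $2^{O(n\log n)}$.

*Proof:* Each phase has $K$ probes. Before a probe, extend the algorithm's current matching to a perfect matching, and let $P$ consist of all edges outside it. By Lemma 3.1(ii), the phase costs the algorithm at least $K^3$.

Since $K<k!$, some perfect matching differs from the $K$ matchings used, and so it intersects every probe. By Lemma 3.1(i), the phase costs at most $10nK^2$ offline. Repeating phases makes the additive constant negligible. For the last claim take $K=k!-1$. ■

### C. Randomized Algorithms

We use Gallager's theorem on low-density parity-check codes [14, Ch. 2], in the following form. There is a constant $0<\gamma<1$ such that, for every sufficiently large multiple $k$ of 8, there are $k/2$ subsets of $\{1,\dots,k\}$, called *checks*, with two properties. Each check has size 8. Every nonzero binary vector with even parity on all checks has at least $\gamma k$ ones.

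*Theorem 3.2:* For all large $n$ there are window sizes at most $2n^{14}$ for which every randomized algorithm has ratio $\Omega(n\log n)$.

*Proof:* Let $K=n^7$, and let $k=2^\ell$ be the largest power of two with $2k+1\le n$. Then $k\ge n/4$. View a perfect matching as a bijection $\pi$ from $\{1,\dots,k\}$ to $\mathbb F_2^\ell$. Its *syndrome* is the list of the sums $\sum_{i\in I}\pi(i)$ over all checks $I$.

There are at most $k^{k/2}$ syndromes. Hence one of them is shared by a set $\Pi$ of at least $k!/k^{k/2}\ge2^{k\ell/3}$ perfect matchings. Two distinct members of $\Pi$ differ in at least $\gamma k$ positions. To see this, apply Gallager's theorem to a bit position in which their difference is nonzero.

In each phase, draw $\pi\in\Pi$ uniformly and independently, and let $y_1,\dots,y_{k\ell}$ be its bits. The phase has rounds $j=0,\dots,k\ell$. Round $j$ repeats the following list of probes $k$ times.

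- For each $i$, the set of edges $(i,b)$ such that $\pi(i)=b$ would be consistent with $y_1,\dots,y_j$.
- For each check $I$, and each assignment $(b_i)_{i\in I}$ whose sum disagrees with the syndrome of $\Pi$, the set $\{(i,b):i\in I,\ b\ne b_i\}$.

A matching intersects all probes of the list exactly when it belongs to $\Pi$ and agrees with $y_1,\dots,y_j$. The list has at most $k^9$ probes, so the phase has at most $(k\ell+1)k^{10}\le K^2/n$. Since $\pi$ intersects them all, the phase costs at most $10nK^2$ offline.

Fix the algorithm's random choices and all earlier phases. Call round $j$ *failed* if none of its repetitions begins with a matching that intersects the whole list. Otherwise let $\pi_j\in\Pi$ be the matching at the start of the first repetition that does. Define a guess for $y_{j+1}$: it is the corresponding bit of $\pi_j$, or $0$ if the round failed. This guess depends only on $y_1,\dots,y_j$. Let $\mu$ be the number of wrong guesses.

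We claim that the phase costs at least $\gamma kK^2\mu/2$. This is clear if it costs at least $K^3$, so assume that it costs less.

In a failed round, each repetition begins with a matching that misses some probe $P$. Either an edge is built before $P$ starts, or Lemma 3.1(ii) applies to $P$. So a failed round costs at least $kK^2$.

Now suppose that the guess for $y_{j+1}$ is wrong and that neither round $j$ nor round $j+1$ failed. Then $\pi_j\ne\pi_{j+1}$, so at least $\gamma k$ edges were built during these two rounds. In all cases, a wrong guess for $y_{j+1}$ makes rounds $j$ and $j+1$ cost at least $\gamma kK^2$ together. Each round is counted at most twice, which proves the claim.

Let $H_2$ be the binary entropy function, and let $\varepsilon_j$ be the probability that the guess for $y_j$ is wrong. The chain rule, Fano's inequality and concavity give

$$\frac{k\ell}{3}\le\log_2|\Pi|\le\sum_jH_2(\varepsilon_j)\le k\ell\,H_2\!\left(\frac{E[\mu]}{k\ell}\right).$$

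Since $H_2(1/20)<1/3$, we get $E[\mu]\ge k\ell/20$. The expected cost of a phase is therefore at least $\gamma k^2\ell K^2/40$. Averaging over the algorithm's random choices and using many phases shows that its ratio is at least $\gamma k^2\ell/(400n)=\Omega(n\log n)$. ■

## IV. ALGORITHMS BASED ON WEIGHTED TOKENS

Both of our algorithms reduce OnlineSJT to a game in which the weights do not change. There is a countable set of *tokens*, and token $e$ has weight $\omega_e>0$. We write $\omega(C)$ for the total weight of a set $C$.

In round $t$ the player is shown a finite nonempty family $F_t$ of token sets, with a service cost $\kappa_t(C)\ge0$ for each $C\in F_t$. The player picks $C_t\in F_t$ and pays $\kappa_t(C_t)+\omega(C_t\triangle C_{t-1})$, where $C_0=\emptyset$. Let $U_t$ be the union of the members of $F_t$. Bounds $r,m\ge1$ are known in advance such that every member of $F_t$ has at most $r$ tokens and $|U_t|\le m$.

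### A. The PLeader Algorithm

For finite token sets $C$, define the *work function* by $V_0(C)=\omega(C)$ and

$$V_t(C)=\min_{C'\in F_t}\{V_{t-1}(C')+\kappa_t(C')+\omega(C\triangle C')\}.\tag{3}$$

Then $|V_t(C)-V_t(C')|\le\omega(C\triangle C')$, and consequently $V_t\ge V_{t-1}$. The offline optimum of the game is $\min_CV_L(C)$.

For every token draw an independent $u_e\in[0,\frac12]$ with

$$p(v):=\Pr[u_e>v]=\frac{(m+1)^{1-2v}-1}{m}\qquad(0\le v\le\tfrac12).$$

Thus $p(v)=1$ for $v<0$ and $p(v)=0$ for $v>\frac12$. These numbers are drawn once and never changed. Let

$$G_t(C)=V_t(C)-\sum_{e\in C}\omega_eu_e .$$

In round $t$, *PLeader* picks the set $C_t$ that minimizes $G_t$.

*Theorem 4.1:* PLeader always picks a member of $F_t$. Its expected cost is at most $17\,r\ln(m+1)$ times the offline optimum of the game.

*Proof:* Suppose that $C'$ attains the minimum in (3) for $C$. Then $V_t(C)\ge V_t(C')+\omega(C\triangle C')$, and hence $G_t(C)\ge G_t(C')+\frac12\omega(C\triangle C')$. So the minimum of $G_t$ is attained, and a minimizer must have $C'=C$. It is unique almost surely. Therefore

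$$C_t\in F_t\qquad\text{and}\qquad V_t(C_t)=V_{t-1}(C_t)+\kappa_t(C_t).$$

Put $\Phi_t=\min_CG_t(C)$ and $\Delta_t=\Phi_t-\Phi_{t-1}\ge0$. We have $\Phi_0=0$, and $\Phi_L$ is at most the offline optimum. Moreover, $\kappa_t(C_t)=G_t(C_t)-G_{t-1}(C_t)\le\Delta_t$. The total service cost is therefore at most $\Phi_L$.

Next we bound the weight of the tokens that are dropped. Fix a token $e$ and condition on all $u_{e'}$ with $e'\ne e$. Define

$$\alpha_t=\inf_{C\ni e}G_t(C)+\omega_eu_e,\qquad\beta_t=\inf_{C\not\ni e}G_t(C),\qquad\theta_t=\frac{\alpha_t-\beta_t}{\omega_e}.$$

These quantities do not depend on $u_e$, and $\alpha_t$ and $\beta_t$ are nondecreasing in $t$. Almost surely, $e\in C_t$ exactly when $u_e>\theta_t$. We always have $\theta_t\le1$, with equality if $t=0$ or $e\notin U_t$. Also,

$$\Phi_t=\beta_t+\omega_e(\min\{\theta_t,u_e\}-u_e)=\alpha_t-\omega_e\max\{\theta_t,u_e\}.\tag{4}$$

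Let $I_t$ be the interval between $\theta_{t-1}$ and $\theta_t$. Call step $t$ *rising* if $\theta_t>\theta_{t-1}$, and *falling* if $\theta_t<\theta_{t-1}$.

In a rising step, the first form of (4) shows that $\Delta_t$ is at least $\omega_e$ times the length of $\{v\in I_t:v<u_e\}$. This length is zero unless $e\in C_{t-1}$. Hence

$$\omega_e\int_{I_t}p\ \le\ E\big[\Delta_t\,\mathbf 1[e\in C_{t-1}]\big].\tag{5}$$

In a falling step, the second form shows that $\Delta_t$ is at least $\omega_e$ times the length of $\{v\in I_t:v>u_e\}$. Here $\theta_t<1$, so $e\in U_t$. Hence

$$\omega_e\int_{I_t}(1-p)\ \le\ E[\Delta_t]\,\mathbf 1[e\in U_t].\tag{6}$$

Since $\theta_L\le\theta_0$, the sum of $\int_{I_t}(1-p)$ over rising steps is at most the same sum over falling steps.

Let $\lambda=\ln(m+1)$. The density $f$ of $u_e$ satisfies

$$f\le2\lambda\Big(p+\frac1m\Big)\le2\lambda\Big(2p+\frac{1-p}{m}\Big).$$

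Token $e$ is dropped only in rising steps, and then with probability $\int_{I_t}f$. By (5) and (6), the expected total weight dropped on account of $e$ is at most

$$2\lambda\sum_tE\Big[\Delta_t\Big(2\cdot\mathbf 1[e\in C_{t-1}]+\frac1m\mathbf 1[e\in U_t]\Big)\Big].$$

Remove the conditioning and sum over $e$. The expected dropped weight is at most $2\lambda(2r+1)E[\Phi_L]$.

The total movement equals twice the dropped weight plus $\omega(C_L)$. Since $V_L\ge V_0$, we have $\omega(C_L)\le2\Phi_L$. The expected cost is thus at most $(4\lambda(2r+1)+3)E[\Phi_L]\le17r\lambda\,E[\Phi_L]$. ■

### B. The RoundJoin Algorithm

The size of a node changes with time, but by (2) it grows only at the expense of a schedule that holds it. We can therefore replace sizes by powers of two that change rarely. Give the pair $(S,a)$ the weight $2^a$.

*Lemma 4.1:* Let $T_1,\dots,T_L$ be a schedule of cost $\Gamma$. There are integers $a_t(S)$, for $S\in T_t$, such that

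$$w_{t-1}(S)\le2^{a_t(S)}\le8w_{t-1}(S),\tag{7}$$

and the sets $\hat T_t=\{(S,a_t(S)):S\in T_t\}$ satisfy $\sum_t\omega(\hat T_t\triangle\hat T_{t-1})\le32\Gamma$.

*Proof:* Consider a maximal interval during which the schedule holds $S$. Let $b$ be the size at which $S$ is built, and let $g$ be the sum of the increases in its size during the interval. By (1) and (2), the sum of $b+g$ over all nodes and intervals is at most $\Gamma$. The size has total variation at most $b+2g$ in the interval.

At the start of the interval, and whenever (7) would fail, reset $a$ so that $2w\le2^a<4w$, where $w=w_{t-1}(S)$. If the previous reset took place at size $w'$, then a new reset requires $w>2w'$ or $w<w'/2$. In both cases $w\le2|w-w'|$. The pairs inserted during the interval therefore weigh at most $4b+8(b+2g)\le16(b+g)$. The total weight removed is at most the total weight inserted. ■

*RoundJoin* runs PLeader with the pairs $(S,a)$ as tokens. The family $F_t$ consists of all join trees $T$ with exponents satisfying (7), and the service cost is $c_t(T)$.

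*Theorem 4.2:* RoundJoin is $O(n^2)$-competitive for every query and all window sizes.

*Proof:* By (7), the cost of the schedule is at most the cost paid in the game. By Lemma 4.1, the optimum of the game is at most $33\,OPT$. Apply Theorem 4.1 with $r=n$ and $m=4\cdot2^n$. ■

## V. ADAPTIVE OPTIMIZATION OF JOIN TREES THROUGH SHORT CODES

RoundJoin loses one factor $n$ because there are $2^n$ possible nodes. We now replace the nodes by $O(n)$ hash values from a much smaller range. A node that carries more information receives more hash values, and its weight is divided equally among them. We must show that the hash values still account for the cost of every migration. We must also show that an offline schedule can keep them up to date cheaply.

### A. Dividing the Information in a Tree among Its Nodes

A *partial tree* is a subset of a join tree. Let $N(A)$ be the number of join trees that contain the partial tree $A$, and define

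$$h(A)=|A|+\log_n\frac{N}{N(A)}.$$

*Lemma 5.1:* (i) We have $h(\emptyset)=0$ and $h(A)\le2n$. Adding a node to $A$ increases $h$ by at least 1.

(ii) The function $h$ is submodular on the subsets of any join tree.

(iii) For a partial tree $A$ and an integer $D\ge1$, at most $(3n)^D$ sets $Q$ disjoint from $A$ are such that $A\cup Q$ is a partial tree and $h(A\cup Q)-h(A)\le D$.

*Proof:* Part (i) follows from $N\le n^{n-1}$ and the fact that $N(A)$ cannot increase when $A$ grows.

(ii) Together with the root and the leaves, $A$ forms a rooted tree. A vertex with $d$ children can be refined into a binary tree in $\phi(d)=(2d-3)!!$ ways, and $N(A)$ is the product of these numbers.

Add a node $S\notin A$. If $S$ is the root, then $N(A)$ does not change. Otherwise, suppose that after the addition $S$ has $i$ children and its parent has $j$ children. Then

$$\frac{N(A\cup\{S\})}{N(A)}=\frac{\phi(i)\phi(j)}{\phi(i+j-1)}.$$

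Raising $i$ by one multiplies this ratio by $(2i-1)/(2i+2j-3)<1$, and the same holds symmetrically for $j$. Enlarging $A$ can only decrease $i$ and $j$. It can therefore only decrease the marginal value of $S$ under $h$.

(iii) Choose a join tree $T\supseteq A$ uniformly. Summing over all $Q$ disjoint from $A$ such that $A\cup Q$ is a partial tree,

$$\sum_Qn^{-(h(A\cup Q)-h(A))}=\sum_Qn^{-|Q|}\Pr[Q\subseteq T]=E\Big[\big(1+\tfrac1n\big)^{|T\setminus A|}\Big]<3.$$

Each set counted in (iii) contributes at least $n^{-D}$ to this sum. ■

Let $A$ be a partial tree whose nodes have positive weights $\omega_S$. Its *shares* are the unique positive vector $x$ that maximizes $\sum_{S\in A}\omega_S\ln x_S$ subject to

$$x(Q):=\sum_{S\in Q}x_S\le h(Q)\qquad\text{for all }Q\subseteq A.$$

Call $Q$ *tight* if equality holds. By submodularity, unions and intersections of tight sets are tight.

*Lemma 5.2:* (i) For every $\tau>0$, the set $A_\tau=\{S\in A:\omega_S/x_S\ge\tau\}$ is tight, and

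$$h(A_\tau)-h(A_\tau\setminus Q)\le x(Q)\qquad\text{for all }Q\subseteq A_\tau.$$

(ii) We have $x(A)\le2n$, and $x_S\ge1$ for all $S\in A$.

(iii) Let $A$ and $A'$ be weighted partial trees, regarded as sets of node–weight pairs, with shares $x$ and $x'$. Then

$$\sum_{S\in A\cap A'}\omega_S\,|\ln(x_S/x'_S)|\le\omega(A\triangle A').$$

*Proof:* (i) Every $S$ lies in a tight set, since otherwise $x_S$ could be increased. Let $M(S)$ be the smallest such set. For any other $S'\in M(S)$, it is feasible to move a small amount from $x_{S'}$ to $x_S$. Optimality therefore gives $\omega_{S'}/x_{S'}\ge\omega_S/x_S$. So $A_\tau$ is the union of the sets $M(S)$ with $S\in A_\tau$, and it is tight. Subtracting $x(A_\tau\setminus Q)\le h(A_\tau\setminus Q)$ gives the inequality.

(ii) The first bound follows from $x(A)\le h(A)$. For the second, apply (i) with $\tau$ so small that $A_\tau=A$ and with $Q=\{S\}$, and use Lemma 5.1(i).

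(iii) By comparing both trees with $A\cap A'$, we may assume that $A\subseteq A'$. We first show that $x'_S\le x_S$ on $A$. Suppose that $Q=A_\tau\setminus A'_\tau$ is nonempty for some $\tau$. Every $S\in Q$ satisfies $x_S\le\omega_S/\tau<x'_S$. On the other hand, tightness and submodularity give

$$x(Q)\ge h(A_\tau)-h(A_\tau\cap A'_\tau)\ge h(A_\tau\cup A'_\tau)-h(A'_\tau)\ge x'(Q).$$

This is a contradiction. Hence $A_\tau\subseteq A'_\tau$ for all $\tau$, which means that $x'_S\le x_S$.

Extend $x$ by zeros to $A'$. The extended vector satisfies the constraints for $A'$, so the first-order condition at $x'$ gives $\sum_{S\in A'}\omega_S(x_S/x'_S-1)\le0$. Therefore

$$\sum_{S\in A}\omega_S\ln(x_S/x'_S)\le\sum_{S\in A}\omega_S(x_S/x'_S-1)\le\omega(A'\setminus A).$$

All terms on the left are nonnegative, and (iii) follows. ■

### B. Hashing Labeled Trees

Put $H=\lceil n\log_2W\rceil+4$ and $B=8n(H+1)$. All exponents that satisfy (7) lie between $0$ and $H$.

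*Definition 5.1:* A *labeled node* is a triple $(S,a,k)$, where $S$ is a node and $a,k$ are integers with $0\le a\le H$ and $k\le a$. Its *weight* is $2^a$ and its *level* is $k$. It owns $2^{a-k}$ *slots*, and distinct labeled nodes own distinct slots.

A *labeled tree* $X$ gives one label to each node of a join tree. We write $X_k$ and $X_{\ge k}$ for its labeled nodes of level $k$ and of level at least $k$. For a set $Q$ of labeled nodes, $s(Q)$ is its number of slots. The function $h$ ignores labels. We call $X$ *regular* if $s(X)\le8n$ and

$$h(X_{\ge k})-h(X_{\ge k}\setminus Q)\le s(Q)\qquad\text{for all }k\text{ and all }Q\subseteq X_{\ge k}.\tag{8}$$

A given node has at most $B$ possible labels in regular trees. All their levels lie between $-\log_2(8n)$ and $H$, so at most $B$ levels occur.

For labeled trees $X$ and $Y$, put $d_k=s(X_k\triangle Y_k)$ and $D_k=\sum_{j\ge k}d_j$. Summing over all integers $k$, we have

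$$\sum_k2^kd_k=\omega(X\triangle Y),\qquad\sum_k2^kD_k=2\,\omega(X\triangle Y).\tag{9}$$

We use $B^2$ hash functions $g_\sigma$ from slots to $\{1,\dots,Z\}$, where $Z=2B^{57}$. The index $\sigma$ is called a *salt*. Let $g_\sigma(X_k)$ be the set of values taken on the slots of $X_k$. For a regular $X$, salt $\sigma$ is *good for $(X,k)$* if two conditions hold:

- **(G1)** $g_\sigma$ is injective on the slots of $X_k$.
- **(G2)** Every regular $Y$ satisfies $|g_\sigma(X_k)\triangle g_\sigma(Y_k)|\ge d_k-D_k/4$.

Both conditions depend on $X$ only through $X_{\ge k}$.

*Lemma 5.3:* The hash functions can be chosen so that, for every regular $X$ and every possible level $k$, fewer than $B$ salts fail to be good for $(X,k)$.

*Proof:* Choose all hash values independently and uniformly. Fix $X$, $k$ and $\sigma$. Condition (G2) is trivial when $D_k=0$.

For $D\ge1$, we count the sets $Y_{\ge k}$ that come from regular trees $Y$ with $D_k=D$. The set $X_{\ge k}\setminus Y_{\ge k}$ has at most $D$ members, so it can be chosen in at most $n^D$ ways. It determines $A=X_{\ge k}\cap Y_{\ge k}$. Let $Q=Y_{\ge k}\setminus A$. Applying (8) to $Y$ gives $h(A\cup Q)-h(A)\le s(Q)\le D$. By Lemma 5.1(iii), the nodes of $Q$ can be chosen in at most $(3n)^D$ ways. Their labels can be chosen in at most $B^D$ ways. The count is therefore at most $B^{3D}$.

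Fix one such $Y_{\ge k}$. Reveal the hash values on the slots of $X_k\cap Y_k$, and then on the remaining $d_k$ slots one at a time. Each of the latter repeats an earlier value with conditional probability at most $16n/Z\le B^{-56}$.

If there are $y$ repeats, then at least $d_k-2y$ of these slots have a value that no other slot of $X_k\cup Y_k$ shares. Those values lie in $g_\sigma(X_k)\triangle g_\sigma(Y_k)$. A violation of (G2) therefore requires $y>D/8$, which has probability at most $2^DB^{-7D}$.

It follows that (G2) fails with probability at most $\sum_{D\ge1}(2B^{-4})^D\le4B^{-4}$. Condition (G1) fails with probability at most $(8n)^2/Z\le B^{-4}$. So each salt fails with probability at most $B^{-3}$, independently of the other salts.

The probability that at least $B$ salts fail is at most $\binom{B^2}{B}B^{-3B}\le B^{-B}$. The number of pairs $(X,k)$ is at most $n^{n-1}B^{n-1}B<B^B$. A union bound completes the proof. ■

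Fix such hash functions. The tokens are now the triples $(k,\sigma,v)$ consisting of a level, a salt and a hash value, and $(k,\sigma,v)$ has weight $2^k$. There are at most $2B^{60}$ tokens. A *code* of a regular tree $X$ is obtained by choosing a good salt $\sigma_k$ for each level and taking

$$C=\{(k,\sigma_k,v):\ v\in g_{\sigma_k}(X_k)\}.$$

A code has at most $8n$ tokens, and (G1) gives $\omega(C)=\omega(X)$.

*Lemma 5.4:* If $C$ and $C'$ are codes of $X$ and $Y$, then $\omega(X\triangle Y)\le2\,\omega(C\triangle C')$. In particular, a code determines its labeled tree.

*Proof:* We claim that $C\triangle C'$ has at least $d_k-D_k/4$ tokens of level $k$. If the two codes use the same salt at this level, this is (G2). If they use different salts, then their tokens of level $k$ are disjoint, and by (G1) there are $s(X_k)+s(Y_k)\ge d_k$ of them. Multiply by $2^k$, sum over $k$, and apply (9). ■

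### C. The CodeJoin Algorithm

Figure 1 shows the algorithm. By Lemma 5.4, its service costs are well defined.

```
fix hash functions as in Lemma 5.3;
start PLeader with r = 8n and m = 2B^60;
for each event t
    F_t = all codes of regular trees whose labeled
          nodes (S,a,k) all satisfy 2^a >= w_{t-1}(S);
    give each code the service cost c_t(T),
          where T is its underlying join tree;
    C_t = the choice of PLeader;
    migrate to the join tree of C_t and process event t;
```

*Fig. 1. Pseudo code for CodeJoin*

It remains to show that an offline schedule can be expressed by codes. The next lemma also shows that $F_t$ is never empty.

*Lemma 5.5:* For every schedule $T_1,\dots,T_L$ of cost $\Gamma$, there are codes $C_t\in F_t$ with underlying trees $T_t$ such that $\sum_t\omega(C_t\triangle C_{t-1})\le640\,\Gamma$.

*Proof:* We choose the weights, the levels and the salts in turn.

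**Weights.** Take the weighted trees $\hat T_t$ of Lemma 4.1, and let $x^t$ be their shares.

**Levels.** Draw a single offset $\eta$ uniformly from $[0,1)$, to be used for all nodes at all times. Give $(S,a)\in\hat T_t$ the level

$$k=\lfloor\log_2(2^a/x^t_S)-\eta\rfloor,$$

and call the resulting labeled tree $X^t$. Let $X^0=\emptyset$.

The number of slots satisfies $x^t_S\le2^{a-k}<4x^t_S$. By Lemma 5.2(ii), this gives $k\le a$ and $s(X^t)\le8n$. The nodes of level at least $k$ are exactly those with $2^a/x^t_S\ge2^{k+\eta}$. Lemma 5.2(i) therefore gives (8), and $X^t$ is regular.

A pair $(S,a)$ common to $\hat T_{t-1}$ and $\hat T_t$ changes its level with probability at most $|\log_2(x^t_S/x^{t-1}_S)|$. Such a change contributes $2\cdot2^a$ to $\omega(X^t\triangle X^{t-1})$. By Lemma 5.2(iii),

$$E\big[\omega(X^t\triangle X^{t-1})\big]\le\Big(1+\frac2{\ln2}\Big)\,\omega(\hat T_t\triangle\hat T_{t-1})\le4\,\omega(\hat T_t\triangle\hat T_{t-1}).$$

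By Lemma 4.1, we can fix $\eta$ so that

$$\Lambda:=\sum_t\omega(X^t\triangle X^{t-1})\le128\,\Gamma.$$

**Salts.** For each level $k$, let $n_k$ be the number of $t\ge2$ with $X^t_{\ge k}\ne X^{t-1}_{\ge k}$. Every such change has $D_k\ge1$, so (9) gives $\sum_k2^kn_k\le2\Lambda$.

These changes divide time into $n_k+1$ intervals on which $X^t_{\ge k}$ is constant. Group consecutive intervals into blocks of $B$, where the last block may be shorter. By Lemma 5.3, fewer than $B^2$ salts fail somewhere in a block. Hence some salt is good throughout the block, and we use it at level $k$.

The salt of level $k$ changes at most $n_k/B$ times. Each change moves token weight at most $16n\cdot2^k\le2B\cdot2^k$. Over all levels, salt changes therefore cost at most $2\sum_k2^kn_k\le4\Lambda$. In a step that keeps the salt of level $k$, and in the first step, at most $d_k$ tokens of that level change. By (9), these changes cost at most $\Lambda$ in total.

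The total movement is at most $5\Lambda\le640\,\Gamma$. Finally, (7) shows that $C_t\in F_t$. ■

*Theorem 5.1:* Consider any join query on $n$ streams with windows of size at most $W$, and any processing costs that satisfy (2). On every input, the expected cost of CodeJoin is $O(n\log(n\log W))\cdot OPT$.

*Proof:* Let $X^t$ be the labeled tree of the code $C_t$ chosen by the algorithm. A node $S$ built at event $t$ appears in $X^t\setminus X^{t-1}$ with weight at least $w_{t-1}(S)$. By Lemma 5.4, the migration therefore costs at most $2\omega(C_t\triangle C_{t-1})$. For $t=1$ the same bound follows from $\omega(C_1)=\omega(X^1)$. So the schedule costs at most twice what PLeader pays in the game.

By Lemma 5.5, the optimum of the game is at most $641\,OPT$. Theorem 4.1 now bounds the expected cost by

$$2\cdot17\cdot8n\cdot\ln(2B^{60}+1)\cdot641\,OPT.$$

Since $B=O(n^2\log W)$, the theorem follows. ■

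Theorems 3.2 and 5.1 together determine the optimal ratio.

*Theorem 5.2:* Fix a constant $c\ge1$, and let $2n^{14}\le W\le2^{n^c}$. Under the standard cost, the optimal randomized competitive ratio of OnlineSJT, taken over all queries on $n$ streams with windows of size at most $W$, is $\Theta(n\log n)$.

### D. Runtime Overhead and Other Cost Models

**Planning time.** There are $B^{O(n)}$ codes, because only the salts of occupied levels matter. Hence (3) can be evaluated with $(n\log W)^{O(n)}$ arithmetic operations per event. This is more than OptDP needs, and we have not tried to reduce it or the constants above.

**Obtaining statistics.** For the query of Section III, $|J_t(S)|$ is a sum over attribute values of products of their frequencies. An event changes at most two terms of each sum. All node sizes and their numbers of insertions and deletions can thus be maintained with $O(2^n)$ operations per event, without materializing any join.

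**Estimated statistics.** Suppose that CodeJoin is given only overestimates of $w_{t-1}$ and $c_t$, each within a known factor $q=2^j$. Increase $H$ by $j$ and run the algorithm on the estimates. Its true cost is still at most twice its cost in the game. In Lemma 5.5, add $j$ to every exponent, which multiplies the movement bound by $q$. The ratio becomes $O(qn\log(n\log(qW)))$.

**Restricted trees.** To allow only left-deep trees, or only trees without cross products, delete the other codes from $F_t$. Theorem 5.1 then holds against the best schedule that uses the same class of trees.

## VI. FUTURE WORK AND CONCLUSION

We have determined, up to a constant factor, the cost of not knowing the future when a join tree is adapted to changing streams. With current statistics available and planning time free, the randomized ratio is $\Theta(n\log n)$ for window bounds between $2n^{14}$ and $2^{n^{O(1)}}$. This is the order of the logarithm of the number of trees. Deterministic rules can be exponentially worse on large windows.

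Several questions remain open. For unbounded windows our best upper bound is $O(n^2)$, and we do not know whether the dependence on $W$ in Theorem 5.1 can be removed. It would be useful to reach the same ratio with planning time $2^{O(n)}$, or in polynomial time for special query graphs. Our lower bounds assume that exactly one tree is stored, so additional caches may help. Finally, our algorithms need statistics for trees that they are not running, and we have not addressed the case in which only the current tree can be observed.
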